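# On the uniform convergence rate of parallel nonstationary multisplitting iteration methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parallel nonstationary multisplitting iteration for consistent linear systems with a symmetric positive semidefinite matrix. The splittings are assumed to be uniformly P-regular and uniformly bounded. The diagonal weights may have negative entries, but must pass an energy test and enlarge the local corrections by at most a fixed factor. For two or more processors, and for every nondecreasing bound $J_p$ on the number of local iterations at step $p$, we determine the worst-case energy error up to a constant factor. The worst case is taken over matrices of all orders and starting vectors within unit distance of the solution set. It is an explicit power of $p$ when $J_p$ is constant, and it tends to zero if and only if $\sum 1/(pJ_p)=\infty$. The same threshold holds for fixed 0–1 weights, given at least three processors and a sufficiently large ratio of the splitting constants. For nonnegative scalar weights no bound on the local iterations is needed. These results correct and strengthen a theorem of Bai.

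*MSC:* 65F10; 65Y05

*Keywords:* System of linear equations; Matrix multisplitting; Nonstationary iteration; Convergence rate

## 1. Introduction

Suppose that $K$ processors are available for solving the large sparse system

$$Ax=b,\qquad A\in\mathbb R^{n\times n}\ \text{symmetric positive semidefinite},\quad b\in\operatorname{range}(A).\tag{1}$$

Its solution set $X^*$ is the set on which the energy $f(x)=\frac12x^{\mathrm T}Ax-x^{\mathrm T}b$ attains its minimum $f^*$. A multisplitting [11] consists of splittings $A=B_k-C_k$, with $B_k$ nonsingular, and diagonal weights $E_k$ that sum to $I$. It defines the iteration

$$x^{p+1}=\sum_{k=1}^KE_kB_k^{-1}(C_kx^p+b),\qquad p=0,1,2,\dots .$$

When the workloads are unequal, fast processors have to wait for slow ones. Bru et al. [2] therefore let processor $k$ repeat its local iteration $\mu_{p,k}$ times before the results are combined.

For positive definite $A$, convergence with P-regular splittings and scalar weights was studied in [11] and, in the nonstationary case, in [4]. Migallón et al. [10] admitted general weights by requiring sufficiently many local iterations, and optimized weights were considered in [14]. Bai [1, Theorem 3.1] allowed the splittings and weights to change at every step, and the weights to have negative entries. His theorem asserts convergence when $B_{p,k}+C_{p,k}$ is uniformly positive definite, the $\mu_{p,k}$ are bounded, and the combined iterate has no more energy than the worst local one. A test of this last type was used for complementarity problems in [9].

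That theorem gives no rate, and as printed it needs some control of $\|B_{p,k}\|$; see Example 2.1. For a fixed matrix the repair is elementary and makes the bound on $\mu_{p,k}$ unnecessary (Theorem 2.1). However, the resulting estimate deteriorates with the smallest positive eigenvalue of $A$, and so says little about a family of increasingly ill-conditioned problems.

In this paper we find the rate that holds for all matrices at once. We keep Bai's energy test and let $c$ be his definiteness constant. We assume $\|B_{p,k}\|\le\beta$ and $\mu_{p,k}\le J_p$ with $J_p$ nondecreasing, and that the weights enlarge the local corrections by at most a factor $W$. With $t=2\beta/c$, we prove

$$f(x^p)-f^*\le 6\beta\,\operatorname{dist}(x^0,X^*)^2\prod_{j=0}^{p-1}\Big(\frac{j+1}{j+2}\Big)^{2/(1+t^2WJ_j)} .$$

For $K\ge2$ and every such sequence $\{J_p\}$, this bound is attained up to a factor independent of $p$. Hence, for uniform convergence in this class, the exact replacement for bounded local iteration counts is $\sum 1/(pJ_p)=\infty$. For $K\ge3$ and $t\ge10$ this condition is necessary even with fixed 0–1 weights. To our knowledge, no rate independent of the spectrum was previously known under the energy test.

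Convergence theorems for variable metric iterations in Hilbert space, such as [5,12], restrict the variation of the metrics; we impose no such restriction. The closest ideas come from greedy approximation. Balancing the decay of the energy against the growth of a second norm is a device of [6,13]. Our series condition is an analogue of the criterion $\sum t_p/p=\infty$ for the weak greedy algorithm with nonincreasing weakness parameters $t_p$ [8,13], and sharp exponents for matching pursuit are studied in [7]. Those results concern line searches over general dictionaries, and give neither the above bound nor multisplittings that attain it.

## 2. The nonstationary multisplitting iteration method

**Method 2.1.** Choose $x^0\in\mathbb R^n$. For $p=0,1,2,\dots$:

1. For each $k$, choose a splitting $A=B_{p,k}-C_{p,k}$ and an integer $\mu_{p,k}\ge1$, and put $x^{p,k,0}=x^p$.
2. Solve $B_{p,k}x^{p,k,\mu}=C_{p,k}x^{p,k,\mu-1}+b$ for $\mu=1,\dots,\mu_{p,k}$, and call the last vector $x^{p+1,k}$.
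3. Choose diagonal matrices $E_{p,k}$ with $\sum_kE_{p,k}=I$, and put $x^{p+1}=\sum_kE_{p,k}x^{p+1,k}$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The following conditions, each for all $p$ and $k$, will be used:

- (a) $\langle(B_{p,k}+C_{p,k})x,x\rangle\ge c\|x\|^2$ for all $x$, where $c>0$;
- (b) $f(x^{p+1})\le\max_kf(x^{p+1,k})$;
- (c) $\|B_{p,k}\|\le\beta$;
- (d) $\|x^{p+1}-x^p\|\le W\max_k\|x^{p+1,k}-x^p\|$, where $W\ge1$;
- (e) $\mu_{p,k}\le J_p$, where $\{J_p\}$ is a nondecreasing sequence of integers.

Conditions (a) and (b) are those of [1]. Condition (d) holds for all bounded weights, with $W=\sup_p\sum_k\|E_{p,k}\|$. For nonnegative weights it holds with $W=\sqrt K$, by Jensen's inequality in each component. Conditions (a) and (c) imply $\|A\|\le2\beta-c$. We exclude $A=0$, so that $t=2\beta/c>1$.

Let $x^*$ be the solution nearest to $x^0$, and put $e_p=x^p-x^*$ and $\delta(e)=\langle Ae,e\rangle$. Then $f(x^p)-f^*=\frac12\delta(e_p)$. A local step with $A=B-C$ replaces an error $e$ by $e-d$, where $Bd=Ae$. As in [1], condition (a) gives

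$$\delta(e)-\delta(e-d)=\langle(B+C)d,d\rangle\ge c\|d\|^2\ge c\|B\|^{-2}\|Ae\|^2.\tag{2}$$

**Example 2.1.** Let $n=K=1$, $A=1$, $b=0$, $\mu_{p,1}=1$ and $B_{p,1}=2^{p+2}$. All hypotheses of [1, Theorem 3.1] hold. Yet $x^0=1$ gives $x^p=\prod_{j<p}(1-2^{-j-2})\ge\frac12$, whereas $x^*=0$. The final passage to the limit in the proof in [1] tacitly uses (c).

**Theorem 2.1.** *Let (a) and (b) hold for system (1). Let $\lambda_+$ be the smallest positive eigenvalue of $A$, and put $\beta_p=\max_k\|B_{p,k}\|$ and $\mu_p=\min_k\mu_{p,k}$. Then*

$$f(x^{p+1})-f^*\le(1-c\lambda_+/\beta_p^2)^{\mu_p}\,(f(x^p)-f^*).$$

*Hence, if $\sum\mu_p/\beta_p^2=\infty$, then $f(x^p)\to f^*$, and $x^p\to x^*$ for positive definite $A$. For singular $A$, the iterates converge to a solution if (c) and (d) also hold.*

**Proof.** Since $\|Ae\|^2\ge\lambda_+\delta(e)$, by (2) each local step multiplies $\delta$ by at most $1-c\lambda_+/\beta_p^2$. The inequality now follows from (b).

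Under (c), put $q=1-c\lambda_+/\beta^2<1$. By (2), the $\mu$th local correction has squared norm at most $q^{\mu-1}\delta(e_p)/c$. Hence (d) gives $\|x^{p+1}-x^p\|\le W(\delta(e_p)/c)^{1/2}/(1-\sqrt q)$, which is summable. □

The series condition is sharp. Given $\mu_p$ and $\beta_p>(c+\lambda_+)/2$, take $A=\lambda_+I_2$. Let every processor make $\mu_p$ steps with $\frac12(c+\lambda_+)I+S_p$, where the skew-symmetric matrix $S_p$ is chosen to make the norm equal to $\beta_p$. Then equality holds in the theorem, and for $x^0\ne x^*$ the error does not tend to zero if the series converges.

## 3. Uniform convergence theory for the positive semidefinite matrix

For a nondecreasing sequence of numbers $\Theta_j>1$, define

$$\gamma_j=\frac2{1+\Theta_j},\qquad \Omega_p=\prod_{j=0}^{p-1}\Big(\frac{j+1}{j+2}\Big)^{\gamma_j}.\tag{3}$$

We write $\Omega_p(W)$ for this product when $\Theta_j=t^2WJ_j$.

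**Theorem 3.1.** *Let Method 2.1 be applied to system (1) under conditions (a)–(e). Then, for all $p\ge0$,*

$$f(x^p)-f^*\le6\beta\,\operatorname{dist}(x^0,X^*)^2\;\Omega_p(W).$$

Dividing $A$, $b$ and the splittings by $\beta$ does not change the iterates. In all remaining proofs we therefore assume

$$\beta=1,\qquad c=2/t,\qquad\|A\|\le2 .$$

**Lemma 3.1.** *Let $\{e_j\}$ be any sequence of vectors. Put $\delta_j=\delta(e_j)$, $\Delta_j=\delta_j-\delta_{j+1}$ and $d_j=e_j-e_{j+1}$. Let $\{\Theta_j\}$ be nondecreasing with $\Theta_0\ge t$, put $L_j=c\Theta_j^2/4$, and suppose that*

$$c\|Ae_j\|^2\le\Delta_j,\qquad\|d_j\|^2\le L_j\Delta_j\qquad(0\le j<p).\tag{4}$$

*Then $\delta_p\le11\|e_0\|^2\,\Omega_p$.*

**Proof.** We may assume $p\ge1$ and $\delta_p>0$. Put $R_j=\|e_j\|^2$ and $\rho_j=R_j/\delta_j$, and note that $\rho_0\ge\frac12$ and $L_0\ge\frac12$.

Buzano's inequality [3] states that

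$$2\langle u,v\rangle\langle u,w\rangle\le\|u\|^2(\|v\|\|w\|+\langle v,w\rangle).$$

It holds because $2uu^{\mathrm T}/\|u\|^2-I$ is an isometry. We apply it with $u=e_j$, $v=Ae_j$ and $w=-d_j$. By (4), $\|Ae_j\|\|d_j\|\le\Theta_j\Delta_j/2$. Also $2\langle Ae_j,d_j\rangle=\Delta_j+\delta(d_j)\ge\Delta_j$. Hence

$$-2\langle e_j,d_j\rangle\le\nu_jR_j\Delta_j/\delta_j,\qquad \nu_j=\tfrac12(\Theta_j-1)=\gamma_j^{-1}-1 .$$

Now $R_{j+1}=R_j-2\langle e_j,d_j\rangle+\|d_j\|^2$, and $1+\nu y\le(1-y)^{-\nu}$ for $\nu\ge0$ and $0\le y<1$. It follows that

$$R_{j+1}+L_j\delta_{j+1}\le(R_j+L_j\delta_j)(\delta_j/\delta_{j+1})^{\nu_j}.$$

Dividing by $L_j\delta_{j+1}$ and using $L_{j+1}\ge L_j$ gives

$$1+\rho_{j+1}/L_{j+1}\le(1+\rho_j/L_j)(\delta_j/\delta_{j+1})^{1/\gamma_j}.$$

Put $u_j=\sum_{i<j}\gamma_i^{-1}\log(\delta_i/\delta_{i+1})$. Since $1+\rho_0/L_0\le4\rho_0$, we obtain

$$\rho_j\le4\rho_0L_j\exp(u_j).\tag{5}$$

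Next, $\delta_j^2\le R_j\|Ae_j\|^2$ and (4) give $\log(\delta_j/\delta_{j+1})\ge\Delta_j/\delta_j\ge c/\rho_j$. By (5) and $\gamma_j\Theta_j\le2$,

$$u_{j+1}-u_j\ge\frac{\exp(-u_j)}{\rho_0\gamma_j\Theta_j^2}\ge\frac{\gamma_j\exp(-u_j)}{4\rho_0}.$$

Thus $\exp(u_{j+1})\ge\exp(u_j)+\gamma_j/(4\rho_0)$. As $\gamma_j$ is nonincreasing and $\gamma_j\le1\le4\rho_0$, we get

$$u_j\ge\log(j+1)-\log(4\rho_0)-\log(1/\gamma_{j-1}),\qquad1\le j\le p.\tag{6}$$

Define $w_j=\gamma_{j-1}-\gamma_j$ for $1\le j<p$, and $w_p=\gamma_{p-1}$. These numbers are nonnegative and satisfy

$$\sum_{j=1}^pw_j\le1,\qquad\sum_{j=1}^pw_j\log\frac1{\gamma_{j-1}}\le\int_0^1\log\frac1z\,dz=1.\tag{7}$$

Summation by parts gives

$$\log\frac{\delta_0}{\delta_p}=\sum_{j=1}^p w_ju_j,\qquad \sum_{j=1}^p w_j\log(j+1)=-\log\Omega_p.$$

By (6) and (7), $\log(\delta_0/\delta_p)\ge-\log\Omega_p-\log(4\rho_0)-1$. The lemma follows because $\rho_0\delta_0=R_0$ and $4\exp(1)<11$. □

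**Proof of Theorem 3.1.** Fix $p$ and $k$, and put $D=x^p-x^{p+1,k}$. Summing (2) over the local steps shows that $\delta(e_p)-\delta(e_p-D)$ is at least $c\|Ae_p\|^2$. By the Cauchy–Schwarz inequality, it is also at least $c\|D\|^2/\mu_{p,k}$. On the other hand, this difference equals $2\langle Ae_p,D\rangle-\delta(D)$, which is at most $2\|Ae_p\|\|D\|$. Therefore $\|D\|\le tJ_p\|Ae_p\|$.

Conditions (b) and (d) now give

$$\Delta_p\ge c\|Ae_p\|^2,\qquad\|e_p-e_{p+1}\|\le tWJ_p\|Ae_p\| .$$

Hence (4) holds with $\Theta_p=t^2WJ_p$, and Lemma 3.1 completes the proof. □

**Example 3.1.** Three choices of $J_p$ show the possible behavior.

(i) If $J_p\equiv J$, as in [1], then $\Omega_p(W)=(p+1)^{-2/(1+t^2WJ)}$.

(ii) If $J_p=\lceil\log(p+2)\rceil$, then $\Omega_p(W)$ has exact order $(\log p)^{-2/(t^2W)}$.

(iii) If $J_p=\lceil\log^{1+\varepsilon}(p+2)\rceil$ with $\varepsilon>0$, then $\Omega_p(W)$ has a positive limit.

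In general, $\Omega_p(W)\to0$ if and only if

$$\sum_{p=1}^\infty\frac1{pJ_p}=\infty.\tag{8}$$

For nonnegative scalar weights, no restriction of this kind is needed.

**Theorem 3.2.** *Let (a) and (c) hold for system (1), and let $E_{p,k}=\alpha_{p,k}I$ with $\alpha_{p,k}\ge0$. Then, for arbitrary $\mu_{p,k}\ge1$,*

$$f(x^p)-f^*\le6\beta\,\operatorname{dist}(x^0,X^*)^2\Big(1+\sum_{j<p}\min_k\mu_{j,k}\Big)^{-2/(1+t)}.$$

**Proof.** Put $T_{j,k}=(B_{j,k}^{-1}C_{j,k})^{\mu_{j,k}}$. Expanding $e_{j+1}=\sum_k\alpha_{j,k}T_{j,k}e_j$ shows that $e_p$ is a convex combination of the vectors $T_{p-1,k_{p-1}}\cdots T_{0,k_0}e_0$. Each of these arises from $e_0$ by at least $\sum_{j<p}\min_k\mu_{j,k}$ local steps. By (2), those steps satisfy (4) with $\Theta_j\equiv t$. Lemma 3.1 and the convexity of $\delta$ give the result. □

## 4. The sharpness theory

Throughout this section we fix $c$, $\beta$, $K$ and a nondecreasing sequence $\{J_p\}$ of positive integers.

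**Theorem 4.1.** *Let $t>1$, $K\ge2$ and $W\ge1$. There is $c_0>0$ such that, for every $N$, some run of Method 2.1 satisfies (a)–(e), has a positive definite matrix $A$ and $\|x^0-x^*\|=1$, and obeys*

$$f(x^N)-f^*\ge c_0\beta\,\Omega_N(W).$$

*The splittings can be chosen independent of $p$.*

**Theorem 4.2.** *Let $t\ge10$ and $K\ge3$. There is $c_0>0$ such that, for every $N$, some run satisfies (a)–(e) with $W=\sqrt K$, has a positive definite matrix $A$ and $\|x^0-x^*\|=1$, uses 0–1 weighting matrices independent of $p$, and obeys*

$$f(x^N)-f^*\ge c_0\beta\,\Omega_N(\sqrt K/20).$$

Together with Theorem 3.1, these give the following criterion.

**Corollary 4.1.** *Let $\mathcal E_p$ be the supremum of $f(x^p)-f^*$ over all $n$, all systems (1), and all runs satisfying (a)–(e) and $\operatorname{dist}(x^0,X^*)\le1$. If $t>1$ and $K\ge2$, then*

$$c_0\beta\,\Omega_p(W)\le\mathcal E_p\le6\beta\,\Omega_p(W),$$

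*and $\mathcal E_p\to0$ if and only if (8) holds. If $t\ge10$, $K\ge3$ and $W=\sqrt K$, this equivalence remains true when only nonnegative weights, or only fixed 0–1 weights, are admitted.*

Both theorems rest on one slowly decaying sequence, for which Buzano's inequality is nearly an equality at every step.

**Lemma 4.1.** *Let $a>0$, and let $A$ be multiplication by $a\min\{\lambda,1\}$ on $L^2(0,\infty)$. Let $\Theta_p>1$ be nondecreasing with $\Theta_p=O(p^{1/4})$, and put $\kappa_p=c\Theta_p/2$. Then there are an index $p_0$ and real functions $e_p$, $p\ge p_0$, such that, with $d_p=e_p-e_{p+1}$,*

1. $\delta(e_p)-\delta(e_{p+1})=c\|Ae_p\|^2$;
2. $\|d_p\|\le(1-p^{-1/2})\kappa_p\|Ae_p\|$;
3. $\|A^2e_p\|=O(p^{-1})\|Ae_p\|$ *and* $\|Ad_p\|=O(p^{-3/4})\|Ae_p\|$;
4. $\inf_p\delta(e_p)/\Omega_p>0$.

**Proof.** The implied constants below depend only on $a$, $c$ and $\{\Theta_p\}$. For $1-\gamma_0\le m\le1$ and $s\ge1$, define

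$$v_{m,s}(\lambda)=(a\Gamma(m+1))^{-1/2}s^{(m+1)/2}\lambda^{(m-1)/2}\exp(-s\lambda/2).$$

Under the probability density $v_{m,s}^2/\|v_{m,s}\|^2$, the variable $s\lambda$ has a gamma distribution with mean and variance $m$. The cutoff in $A$ causes only relative errors $O(\exp(-s/2))$. Up to such errors,

$$\|v_{m,s}\|^2=\frac s{am},\quad\delta(v_{m,s})=1,\quad\|Av_{m,s}\|^2=\frac{a(m+1)}s,\quad\|A^2v_{m,s}\|^2=O(s^{-3}).\tag{9}$$

*Choice of parameters.* For a large $p_0$, put $m_{p_0}=1-\gamma_{p_0}$ and

$$\varepsilon_p=1-\gamma_p-m_p,\qquad m_{p+1}=m_p+\varepsilon_p/p,\qquad\eta_p=\varepsilon_p+p^{-3/4}.$$

By induction, $m_p$ is nondecreasing and $0\le\varepsilon_p\le\gamma_{p_0}-\lim_j\gamma_j$. Consequently $\sum\eta_p/p<\infty$, and $\sup_p\eta_p\to0$ as $p_0\to\infty$.

Let the numbers $\xi_p\in[0,\min\{\frac12,1-\gamma_0\}]$ be specified later, and define

$$s_{p_0}=a\kappa_0p_0,\qquad\sigma_p=2a\kappa_p/s_p,\qquad s_{p+1}=s_p\big(1+(1-\xi_p)\sigma_p\big).$$

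Then

$$a\kappa_0p\le s_p\le2ap\kappa_{p-1},\qquad p^{-1}\le\sigma_p=O(p^{-3/4}),\qquad\gamma_p\sigma_p=O(p^{-1}).\tag{10}$$

Let $e_p$ be the positive multiple of $v_{m_p,s_p}$ determined by $\delta(e_{p_0})=1$ and

$$\delta(e_{p+1})=(1-y_p)\delta(e_p),\qquad y_p=c\|Ae_p\|^2/\delta(e_p).$$

Since $c(2-\gamma_p)=2\kappa_p\gamma_p$, formula (9) gives

$$y_p=\gamma_p\sigma_p(1+O(\eta_p)).\tag{11}$$

Thus $y_p\le\frac12$ for large $p_0$, so the sequence is well defined. Property 1 holds by construction, and the first part of property 3 follows from (9) and (10).

*Length of a step.* We drop the index $p$. The unitary dilation $v(\lambda)\mapsto s^{-1/2}v(\lambda/s)$ takes $v_{m',sz}$ to $s^{1/2}v_{m',z}$. The map $(m',z)\mapsto v_{m',z}$ is smooth on $[1-\gamma_0,1]\times[1,2]$, with values in $L^2(d\lambda)$ and also in $L^2(\lambda^2d\lambda)$. Taylor's formula and $m_{p+1}-m_p\le\varepsilon\sigma$ therefore give

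$$d=\tfrac12\big[(1-\xi)\sigma(s\lambda-m-1)+y\big]e+r,\qquad\|r\|=O(\sigma\eta)\|e\|.$$

The same expansion in the weighted space gives $\|Ad\|=O(\sigma/s)\|e\|=O(\sigma)\|Ae\|$. This proves the rest of property 3.

Using the mean and variance of $s\lambda$, together with (9) and (11), we find

$$\frac{4\|d\|^2}{\sigma^2\|e\|^2}=(1-\gamma)(1-\xi)^2+(1-\gamma-\xi)^2+O(\eta),$$

$$\frac{4\kappa^2\|Ae\|^2}{\sigma^2\|e\|^2}=(1-\gamma)(2-\gamma)+O(\eta).$$

The main term in the first line equals

$$(1-\gamma)(2-\gamma)-4\xi(1-\gamma)+\xi^2(2-\gamma).$$

Because $\xi\le1-\gamma$, this is at most $(1-\gamma)(2-\gamma)(1-\xi)$. Since $1-\gamma\ge1-\gamma_0>0$, it follows that

$$\|d\|\le(1-\xi/2+C_1\eta)\,\kappa\|Ae\|,$$

where $C_1$ is independent of the $\xi_p$ and of large $p_0$. We now choose $\xi_p=2C_1\eta_p+2p^{-1/2}$, which is admissible for large $p_0$. This proves property 2, and $\sum\xi_p/p<\infty$.

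*Decay of the energy.* By (10) and (11),

$$-\log(1-y_j)=\gamma_j\log(s_{j+1}/s_j)+O\big((\xi_j+\eta_j)/j\big),$$

and the error terms are summable. Put $z_j=s_j/(j+1)$. By (10), $z_j\le2ac/\gamma_{j-1}$. Summation by parts and (7) give

$$\sum_{j=p_0}^{p-1}\gamma_j\log\frac{z_{j+1}}{z_j}=-\gamma_{p_0}\log z_{p_0}+\sum_{j=p_0+1}^pw_j\log z_j\le C_2,$$

with $C_2$ independent of $p$. Hence $-\log\delta(e_p)\le-\log\Omega_p+C_3$ for a constant $C_3$, which is property 4. □

Three reductions are common to the proofs of both theorems.

First, we may assume $J_p=O(p^{1/4})$. Replacing $J_p$ by $\min\{J_p,\lceil(p+1)^{1/4}\rceil\}$ strengthens (e). It raises $\gamma_p$ by $O(p^{-1/4})$, and so changes $\Omega_p$ by a bounded factor.

Second, we may work with $b=0$ in a real Hilbert space. Let $V$ be a finite-dimensional subspace containing all outer and local iterates of the first $N$ steps, and let $P$ be the orthogonal projector onto $V$. The restrictions of $PA$ and $PB_{p,k}$ to $V$ satisfy (a) and (c). They reproduce the local iterates, since $Bd=Ae$ implies $PBd=PAe$. They also preserve all norms and energies, and the compressed $A$ is positive definite because our operator $A$ is.

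Third, our Hilbert space iterates will not depend on $N$. Normalizing $x^0$ therefore affects only $c_0$.

Let $H$ be the complex space $L^2(0,\infty)$, regarded as a real Hilbert space. For $A$ as in Lemma 4.1 with $a<\min\{c,2-c\}$, put

$$B'=\tfrac12(cI+A)+\mathrm i\big(I-\tfrac14(cI+A)^2\big)^{1/2}.$$

This operator is an isometry, and $\langle(2B'-A)v,v\rangle=c\|v\|^2$. It thus satisfies (a) and (c). By (2), one step with $B'$ lowers $\delta(e)$ by exactly $c\|Ae\|^2$.

**Proof of Theorem 4.1.** Apply Lemma 4.1 with $\Theta_p=t^2WJ_p$, so that $\kappa_p=tWJ_p$, and set $x^p=e_p$ for $p\ge p_0$.

Processor 1 makes one step with $B'$. By property 1, $f(x^{p+1})=f(x^{p+1,1})$, so (b) holds.

Processor 2 makes $J_p$ steps with $\frac12(cI+A)$, which satisfies (a) and (c). Its iteration operator is $T=(cI-A)(cI+A)^{-1}$. For $0\le z<c$, the inequalities $Jq-J^2q^2/2\le1-(1-q)^J\le Jq$ with $q=2z/(c+z)$ give

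$$\Big|1-\Big(\frac{c-z}{c+z}\Big)^J-\frac{2Jz}c\Big|\le\frac{4J^2z^2}{c^2}.$$

By property 3,

$$\|x^{p+1,2}-x^p\|\ge tJ_p\big(1-O(p^{-3/4})\big)\|Ae_p\|.$$

After discarding finitely many terms and increasing $p_0$ accordingly, property 2 gives (d).

For $p<p_0$, put $x^p=T^{p-p_0}e_{p_0}$, and take $\mu_{p,1}=\mu_{p,2}=1$ and $E_{p,2}=I$. Conditions (b) and (d) are then immediate.

It remains to produce diagonal weights for $p_0\le p<N$. The vector $x^{p+1,1}-x^{p+1,2}$ is nonzero, because its imaginary part is nonzero. Choose an orthonormal basis of $V$ in which none of these finitely many vectors has a zero coordinate; a generic basis will do. In this basis, define

$$[E_{p,1}]_{ii}=\frac{[x^{p+1}-x^{p+1,2}]_i}{[x^{p+1,1}-x^{p+1,2}]_i},\qquad E_{p,2}=I-E_{p,1}.$$

These weights produce $x^{p+1}$. Any further processors copy processor 2 and receive weight zero. For $p\ge N$ we continue with $E_{p,2}=I$. Property 4, and the monotonicity of the energy when $N<p_0$, give the lower bound. □

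**Proof of Theorem 4.2.** Put $a=1/(2t)$, $h=t/5$ and $T=I-hA$. Apply Lemma 4.1 with $\Theta_p=t^2\sqrt K J_p/20>1$, so that $\kappa_p=hJ_p\sqrt K/4$.

We work in $H^{K-1}$, with $A$ acting on each block, and set $x^p=(e_p,\dots,e_p)$ for $p\ge p_0$. For $k<K$, let $E_k$ be the projector onto block $k$, and let $E_K=0$. Processor $K$ makes one step with $B'$ in each block, so (b) holds by property 1.

Fix $p\ge p_0$ and $k<K$, and write $J=J_p$ and $g=Ae_p$. For a vector $v\in H$ to be chosen, let $G$ be the operator whose only nonzero output block is

$$(Gx)_k=\frac{\sum_{l\ne k}\langle g,x_l\rangle}{(K-2)\|g\|^2}\,v .$$

Then $G^2=0$ and $\|G\|=\|v\|/(\sqrt{K-2}\,\|g\|)$. Processor $k$ makes $J$ steps with $B=h^{-1}(I+G)$, whose inverse is $h(I-G)$.

Suppose that $\|G\|\le\frac32$. The block triangular form of $B$ gives $\|B\|\le2/h\le1$ and

$$\langle(2B-A)x,x\rangle\ge\Big(\frac1{2h}-a\Big)\|x\|^2=c\|x\|^2 .$$

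Thus (a) and (c) hold.

After $j$ local steps, every block other than block $k$ equals $T^je_p$. Consequently, after $J$ steps block $k$ equals $T^Je_p+h\Phi v$, where

$$\Phi=\sum_{j=0}^{J-1}\theta_jT^{J-1-j},\qquad\theta_j=\frac{\langle g,T^jg\rangle}{\|g\|^2}.$$

By Bernoulli's inequality and property 3, $\theta:=\min_j\theta_j\ge1-O(p^{-3/4})$. Put $S=\sum_{j<J}T^j$. As multiplication operators, $\Phi\ge\theta S$ and $S\ge J(I+JhA)^{-1}$.

Since $(I-T^J)e_p=hSg$, block $k$ equals $e_{p+1}$ if we choose $v=\Phi^{-1}(Sg-d_p/h)$. For this choice, properties 2 and 3 give

$$\|v\|\le\theta^{-1}\Big(\|g\|+\frac{\|d_p\|}{hJ}+\|Ad_p\|\Big)\le\Big(1+\frac{\sqrt K}4+o(1)\Big)\|g\|.$$

Now $1+\sqrt K/4<\frac32\sqrt{K-2}$ for $K\ge3$. Hence $\|G\|\le\frac32$ for all $p\ge p_0$, after increasing $p_0$ as before. The fixed weights therefore produce exactly $x^{p+1}$.

For $p<p_0$, put $e_p=T^{p-p_0}e_{p_0}$ and let every processor make one step with $h^{-1}I$. We use the same step for $p\ge N$.

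Finally, compress to $V=U^{K-1}$, where $U$ is spanned by all blocks of the iterates of the first $N$ steps. In an orthonormal basis adapted to the blocks, the $E_k$ are 0–1 diagonal matrices, so (d) holds with $W=\sqrt K$. Property 4 gives the lower bound. □

## 5. Conclusion and remarks

Under conditions (a)–(e) and with at least two processors, the worst-case energy error of the nonstationary multisplitting method has exact order $\Omega_p(W)$. Uniform convergence therefore tolerates logarithmic growth of the local iteration counts, but not growth like $\log^{1+\varepsilon}p$. The reason is that test (b) measures progress against the slowest processor, while the length of a step is governed by the fastest. Nonnegative scalar weights are free of this effect, by Theorem 3.2.

The matrices in the lower bounds have orders that grow with $N$, and each individual run still converges by Theorem 2.1. The weights in Theorem 4.1 are controlled only through (d) and may have large entries. In Theorem 4.2, one processor acts only through test (b). For nonnegative weights with $K\ge3$ and $t\ge10$, we have found the exact threshold (8), but for constant $J$ the exponent only within a factor of 20. Its exact value in that class remains open.
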